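\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\allowdisplaybreaks

\title{High Probability Latency Change Detection over Noisy Networks via Max-Flow Min-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite horizon latency problem of Huang and Veeravalli is studied when the observations reach the detector through a fixed noisy network of arbitrary topology. The sensors are independent and have known densities. The links are independent memoryless channels with finite input alphabets. The horizon $T$ grows, and the false alarm and late detection levels satisfy $\log(1/\dD)/\log(T/\dF)\to\kappa<\infty$. The minimum latency is shown to be asymptotic to
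\[
\log(T/\dF)\,\inf_{0<s<1}\frac{s+(1-s)\kappa}{F(s)},
\]
where $F(s)$ is the maximum flow of Chernoff divergence of order $s$ through the network, in two cases: for every $\kappa$ when the links satisfy a concavity condition, met by binary symmetric, erasure, Gaussian and noiseless links, and for arbitrary links when $\kappa=0$. In all other cases the formula is an upper bound that is tight within a factor of two. The lower bound uses a cut that moves through the network over time; the best fixed cut can be off by a factor arbitrarily close to two. For $\kappa=0$, the optimum can be approached at all nodes simultaneously. In a strongly connected network it can also be approached at one node when the post-change densities are only known to lie in a finite set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In quickest change detection (QCD), the distribution of a stream of observations changes at an unknown time, and an alarm must be raised soon afterwards but not before. Huang and Veeravalli \cite{HV24} express both requirements through probabilities. Over a horizon $T$, a false alarm may occur with probability at most $\dF$, and the delay may reach a threshold, called the \emph{latency}, with probability at most $\dD$. They prove that the least latency has order $\log T$, and that a CuSum test with a time-varying threshold attains this order without knowing $T$. Their application, learning in piecewise stationary environments, calls for levels that decay polynomially in $T$ \cite{HV25}.

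They also point to a related problem \cite{CTW08}, in which a receiver must notice a synchronization word at the output of a noisy channel. In a monitoring system the two problems occur together. Sensors see the change, the alarm is raised elsewhere, and between them lie noisy links and relays that do not know whether the change has occurred. We ask for the least latency of such a system over all ways of coding, relaying and using feedback.

We consider independent sensors with known densities and a fixed network of independent memoryless links with finite input alphabets. Give each sensor and each link a capacity equal to the largest Chernoff divergence of order $s$ that it can produce in one step. Let $F(s)$ be the resulting maximum flow to the detector, and let $\log(1/\dD)/\log(T/\dF)\to\kappa<\infty$. Our main result is that the minimum latency is
\begin{equation}
\label{eq:intro}
(1+o(1))\,\log(T/\dF)\,\inf_{0<s<1}\frac{s+(1-s)\kappa}{F(s)} .
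\end{equation}
We prove this for every $\kappa$ when the link capacities are concave in $s$, and for arbitrary links when $\kappa=0$. For other links and $\kappa>0$ we do not determine the constant in general, but \eqref{eq:intro} is achievable and within a factor of two of optimal. The protocols do not use the horizon.

For fixed levels, \eqref{eq:intro} is $\log T$ divided by the minimum cut of Kullback--Leibler divergences. For polynomially small $\dD$, the network can be slower than each of its cuts, because one order $s$ must serve all cuts. The lower bound that captures this is the main new step. We compare the network with and without a change, and keep each node unable to tell the two cases apart until a time of our choosing. These times act as the dual variables of the maximum flow problem, so the minimax theorem produces a choice that matches the flow.

For a single node, \eqref{eq:intro} amounts to Hoeffding's bound \cite{Hoe65} combined with the window argument of \cite{Lai98,HV24}, and we claim no novelty for that case. Related single-stream results appear in \cite{GFN12,SR26,TH26}. Decentralized QCD has been studied for sensors that report directly to a fusion center, over error-free links \cite{Vee01,Mei05} or a Gaussian multiple access channel \cite{ZS08}. We know of no earlier characterization for general noisy networks.

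The closest work in technique concerns relaying one bit by a fixed deadline, with equal weight on the two errors \cite{HPS19,LS21,LS24a,LS24b}. Ling and Scarlett introduced relaying by pulse lengths \cite{LS21} and combined it with flow decomposition \cite{LS24a}, obtaining the exact exponent for networks of pairwise reversible channels. Our flow protocol adapts these two ideas. They also found the exact exponent for two hops with binary inputs, which can be smaller than that of either hop \cite{LS21,LS24b}. Their two-hop converses, which split the time axis, are precursors of our moving cut, and cover asymmetric binary links for which our bound need not be tight. Our converse holds for every graph, with cycles and many sensors, and for unequal error exponents.

Section~\ref{sec:form} states the problem. Section~\ref{sec:upper} analyzes the flow protocol, and Section~\ref{sec:lower} proves the lower bound and the main result. Section~\ref{sec:ext} treats detection at every node and unknown changes for $\kappa=0$. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} concludes.

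\section{High Probability Latency over a Network}
\label{sec:form}

Let $V$ be a set of $N$ nodes, one of which is the fusion center $z$. Node $v$ observes $X_{v,1},X_{v,2},\dots$. The observations are independent over nodes and time, and for the change-point $\nu$,
\begin{equation}
X_{v,n}\sim\begin{cases} f_{0,v}, & n<\nu,\\ f_{1,v}, & n\ge\nu.\end{cases}
\end{equation}
We assume that $D(f_{1,v}\|f_{0,v})<\infty$, where $D$ is the Kullback--Leibler divergence. A pure relay has $f_{0,v}=f_{1,v}$. We write $\Prob_\nu$ for the law with change-point $\nu$ and $\Prob_\infty$ for the law with no change.

The nodes are joined by finitely many directed links, and cycles are allowed. A link $e=(u,v)$ is a memoryless channel $W_e$ with a finite input alphabet and a standard Borel output alphabet. It is used once per time step, and its noise is independent of everything else. The \emph{history} of a node consists of its observations, the outputs of its incoming links, and a random seed shared by all nodes. A \emph{protocol} specifies the inputs of each node at step $n$ as measurable functions of its history through step $n-1$. The alarm $\tau$ is a stopping time for the history of $z$. Following \cite{HV24}, we require
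\begin{equation}
\label{eq:QCD}
\Prob_\infty(\tau\le T)\le\dF,\qquad
\Prob_\nu(\tau\ge\nu+d)\le\dD\quad\forall\,\nu\in\{1,\dots,T-d\}.
\end{equation}
The latency of $\tau$ is the least $d$ that satisfies the second constraint; every larger $d$ then satisfies it too. Let $d^*$ be the least latency over all protocols and stopping times that satisfy the first constraint, including those that know $T$.

Put $a:=\log(T/\dF)$ and $b:=\log(1/\dD)$. All asymptotic statements refer to a fixed network and to levels, possibly depending on $T$, such that
\begin{equation}
\label{eq:regime}
T\to\infty,\qquad a=o(T),\qquad b/a\to\kappa\in[0,\infty),\qquad \limsup\,(\dF+\dD)<1 .
\end{equation}
Fixed levels give $\kappa=0$. The levels $\dF=\dD=T^{-\gamma}$ give $\kappa=\gamma/(1+\gamma)$.

For densities $p,p'$ and $s\in(0,1)$, the Chernoff divergence is
\begin{equation}
C(s;p,p'):=-\log\int p^{s}(p')^{1-s}\;\in[0,\infty].
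\end{equation}
We use the following standard facts \cite{vEH14}. The divergence is additive over independent components. It is either infinite for every $s$, or bounded and concave in $s$. As $s\downarrow0$, the ratio $C(s;p,p')/s$ increases to $D(p'\|p)$. Moreover, with $L=\log(p'/p)$ and any real $\lambda$,
\begin{equation}
\label{eq:chernoff}
\int_{L\ge\lambda}p\le e^{-(1-s)\lambda-C(s;p,p')},\qquad
\int_{L\le\lambda}p'\le e^{s\lambda-C(s;p,p')},
\end{equation}
since $p\le e^{-(1-s)\lambda}p^s(p')^{1-s}$ on the first set and $p'\le e^{s\lambda}p^s(p')^{1-s}$ on the second.

To treat sensors and links alike, add an origin $o$ and a \emph{sensor edge} $(o,v)$ for each $v\in V$, whose outputs are the observations of $v$. Let $\cE$ be the set of all sensor edges and links. Each edge has a finite set $\cP_e$ of pairs of densities. For the sensor edge $(o,v)$, this is the single pair $(f_{0,v},f_{1,v})$. For a link, it is the set of all ordered pairs $(W_e(\cdot|x),W_e(\cdot|x'))$. Define
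\begin{equation}
C_e(s):=\max_{(p,p')\in\cP_e}C(s;p,p'),\qquad D_e:=\max_{(p,p')\in\cP_e}D(p'\|p).
\end{equation}
A \emph{cut} is a set $S\subseteq V\cup\{o\}$ that contains $o$ but not $z$, and $\partial S$ is the set of edges from $S$ to its complement. For edge weights $c=(c_e)$, let $\cut(c):=\min_S\sum_{e\in\partial S}c_e$. Set
\begin{equation}
\label{eq:FK}
F(s):=\cut\big((C_e(s))_e\big),\qquad I:=\cut\big((D_e)_e\big),\qquad
K(\kappa):=\inf_{0<s<1}\frac{s+(1-s)\kappa}{F(s)} .
\end{equation}
The cut $\{o\}$ shows that $I$ and $F(s)$ are finite. We assume that $I>0$, which is equivalent to $F(s)>0$. Since $F(s)/s$ increases to $I$ as $s\downarrow0$, we have $K(0)=1/I$.

We call a link \emph{concave} if $C_e$ is concave or infinite. This holds whenever one pair of inputs is best for all $s$. Examples are binary-input output-symmetric channels, symmetric and erasure channels with equally confusable inputs, additive Gaussian noise with any finite constellation, and noiseless links.

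\section{Performance of the Flow Protocol}
\label{sec:upper}

Divide time into blocks of $B$ steps. We say that a protocol \emph{delivers} $(B,s,G)$ to $z$ if, for each $k$, node $z$ obtains a random variable $Z_k$ by the end of block $k+N-1$, and there are laws $P_1\ll P_0$ with $C(s;P_0,P_1)\ge G$ such that:
\begin{itemize}
\item under $\Prob_\infty$, the $Z_k$ are i.i.d.\ with law $P_0$;
\item under $\Prob_\nu$, the $Z_k$ whose blocks start at or after $\nu$ are i.i.d.\ with law $P_1$.
\end{itemize}

We use the max-flow min-cut theorem in the following form \cite{FF62}. For finite weights $c_e\ge0$, there are at most $|\cE|$ simple paths from $o$ to $z$, with values $\phi_j>0$, such that $\sum_j\phi_j=\cut(c)$ and the paths through any edge $e$ have total value at most $c_e$. If the weights are integers, the values can be taken to be integers.

\begin{theorem}[Flow Protocol: Delivered Divergence]
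\label{thm:flow}
For every $s\in(0,1)$ and $B\in\mathbb{N}$, there is a protocol, not depending on $T$, $\dF$ or $\dD$, that delivers $(B,s,G)$ with
\begin{equation}
G=BF(s)-N|\cE|\big(F(s)+2\log(B+1)\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $F=F(s)$ and $c_e=\min\{C_e(s),F\}$, so that $\cut(c)=F$. Take paths and values $\phi_j$ as above. Each path consists of one sensor edge followed by at most $N-1$ links. In every block, an edge $e$ on path $j$ reserves
\[
n_{e,j}:=\lfloor B\phi_j/c_e\rfloor
\]
of its steps for that path. The reservations can be made disjoint because $\sum_j n_{e,j}\le B$. They satisfy
\begin{equation}
\label{eq:reserve}
n_{e,j}\,c_e\ge B\phi_j-F .
\end{equation}

Fix a path $j$ and a block $k$. By \eqref{eq:reserve}, the pre- and post-change laws of the observations reserved for the path have Chernoff divergence at least $B\phi_j-F$. In block $k+i$, the tail of the $i$th link of the path forwards what it received for this path in block $k+i-1$. It does so with the pulse of Lemma~\ref{lem:pulse} in Appendix~\ref{app:pulse}, whose length is a rounded affine function of its log-likelihood ratio. The hypothesis of that lemma holds by \eqref{eq:reserve}, and each link lowers the guaranteed divergence by at most $F+2\log(B+1)$. The data that reach $z$ along the path therefore have divergence at least
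\[
B\phi_j-N\big(F+2\log(B+1)\big).
\]

Let $Z_k$ collect these data over all paths. Distinct pairs $(j,k)$ use disjoint observations and disjoint channel uses, so their data are independent, and the divergences add over $j$. Finally, $P_1\ll P_0$ because $Z_k$ is a randomized function of observations with $f_{1,v}\ll f_{0,v}$.
\end{proof}

The fusion center applies a moving window test, as in \cite{GFN12}, with the time-varying false alarm budget of \cite{HV24}. Suppose that the protocol delivers $(B,s,G)$ with $G>0$. For $r>1$, let $\zeta(r)=\sum_{k\ge1}k^{-r}$ and
\begin{equation}
a_k:=\log\frac{\zeta(r)k^r}{\dF},\qquad m_k:=\Big\lceil\frac{sa_k+(1-s)b}{G}\Big\rceil .
\end{equation}
Test $k$ is carried out at time $(k+m_k+N-2)B$, and it \emph{fires} if
\begin{equation}
\sum_{i=k}^{k+m_k-1}\log\frac{dP_1}{dP_0}(Z_i)\ge a_k-b .
\end{equation}
Let $\tau_r$ be the first time at which a test fires. It does not depend on $T$.

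\begin{theorem}[Window Test: False Alarm Probability and Latency]
\label{thm:window}
For all $T\in\mathbb{N}$, $\dF,\dD\in(0,1)$ and $r>1$, we have $\Prob_\infty(\tau_r<\infty)\le\dF$, and the latency of $\tau_r$ is at most
\begin{equation}
\label{eq:upper}
\frac{B}{G}\left[s\log\frac{\zeta(r)T^r}{\dF}+(1-s)\log\frac1{\dD}\right]+(N+1)B .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:chernoff}, test $k$ fires under $\Prob_\infty$ with probability at most
\[
e^{-(1-s)(a_k-b)-m_kG}\le e^{-a_k},
\]
and these bounds sum to $\dF$.

Now let the change occur at $\nu\le T$, and let $k$ be the first block that starts at or after $\nu$. Then $k\le T$ and $(k-1)B<\nu+B$, so test $k$ is carried out before time $\nu+(m_T+N)B$. By \eqref{eq:chernoff}, it fails to fire with probability at most
\[
e^{s(a_k-b)-m_kG}\le e^{-b}=\dD .
\]
The latency is thus at most $(m_T+N)B$, which is at most \eqref{eq:upper}.
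\end{proof}

Under \eqref{eq:regime}, the two theorems give $\limsup d^*/a\le(B/G)(rs+(1-s)\kappa)$. Letting $B\to\infty$ and $r\downarrow1$, and then optimizing over $s$, we obtain
\begin{equation}
\label{eq:ach}
\limsup d^*/a\le K(\kappa).
\end{equation}
The parameters $s,B,r$ depend only on the network, on $\kappa$ and on the desired accuracy.

\section{Asymptotic Lower Bound on the Latency}
\label{sec:lower}

For an edge with finite $C_e$, define
\begin{align}
\cR_e&:=\{(\alpha,\beta)\in[0,\infty)^2:\ s\alpha+(1-s)\beta\ge C_e(s)\ \ \forall\,s\in(0,1)\},\\
\bar C_e(s)&:=\inf_{(\alpha,\beta)\in\cR_e}\{s\alpha+(1-s)\beta\},\qquad s\in[0,1].
\end{align}
On $(0,1)$, $\bar C_e$ is the least concave majorant of $C_e$. It is concave and upper semicontinuous on $[0,1]$, and hence continuous there. If $C_e=\infty$, put $\bar C_e=\infty$. Let
\begin{equation}
\bar F(s):=\cut\big((\bar C_e(s))_e\big),\qquad
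K^-(\kappa):=\inf_{0<s<1}\frac{s+(1-s)\kappa}{\bar F(s)} .
\end{equation}
Since $C_e(s)\le\bar C_e(s)\le sD_e$, we have $1/I\le K^-(\kappa)\le K(\kappa)$ and $K^-(0)=1/I$.

\begin{theorem}[Lower Bound for Latency over a Network]
\label{thm:lower}
Under \eqref{eq:regime}, $\liminf d^*/a\ge K^-(\kappa)$.
\end{theorem}

\begin{proof}
Write $K^-=K^-(\kappa)$ and fix $\eta\in(0,1/2)$. Suppose that, for infinitely many $T$, some protocol and stopping time satisfy \eqref{eq:QCD} with
\[
d=\lfloor(1-2\eta)K^-a\rfloor .
\]
We derive a contradiction along these values of $T$.

First, we select a change-point as in \cite{Lai98,HV24}. Let $M=\lfloor(T-1)/d\rfloor$. The windows of length $d$ that start at $1,1+d,\dots,1+(M-1)d$ are disjoint. Hence one of these starting points, $\nu\le T-d$, satisfies
\begin{equation}
\label{eq:pigeon}
\Prob_\infty(\nu\le\tau<\nu+d)\le\dF/M .
\end{equation}

Next, we apply Lemma~\ref{lem:dual} in Appendix~\ref{app:dual}. It gives numbers $\pi_v\in[0,1]$ with $\pi_o=0$ and $\pi_z=1$. For $e=(u,v)$, write $w_e=(\pi_v-\pi_u)^+$. For each edge with $w_e>0$, the lemma also gives numbers $\alpha_e,\beta_e$ and, for each $(p,p')\in\cP_e$, a density $q=q_e(p,p')$, such that
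\begin{gather}
D(q\|p)\le\alpha_e,\qquad D(q\|p')\le\beta_e, \label{eq:q}\\
\sum_{e:\,w_e>0}w_e\alpha_e\le\frac{1+\eta}{K^-},\qquad
\sum_{e:\,w_e>0}w_e\beta_e\le\frac{(1+\eta)\kappa}{K^-}. \label{eq:budget}
\end{gather}
None of these objects depends on $T$. Put $t_v=\nu+\lfloor\pi_vd\rfloor$, so that $t_o=\nu$ and $t_z=\nu+d$.

We now run two copies of the network, numbered $0$ and $1$, with the same seed, through step $\nu+d-1$. At step $n$, each edge $e=(u,v)$ has a \emph{prescribed density} $p$ in copy $0$ and $p'$ in copy $1$. For a link, these are $W_e(\cdot|x)$ and $W_e(\cdot|x')$, where $x$ and $x'$ are the inputs that $u$ computes from its histories in the two copies. For a sensor edge, they are the densities of $X_{v,n}$ under $\Prob_\infty$ and $\Prob_\nu$. The outputs are generated as follows, independently over edges given the past.
\begin{itemize}
\item If $n\ge t_v$, the copies receive independent outputs, drawn from $p$ and $p'$ respectively.
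\item If $n<t_v$, a single output is drawn and given to both copies.
\end{itemize}
Every node $u\in V$ thus has the same history in both copies through step $t_u-1$. Consequently $p=p'$ whenever $n<t_u$, and this also holds for $u=o$. When $n<\min\{t_u,t_v\}$, we draw the single output from this common density.

It remains to specify the single output when $t_u\le n<t_v$. Call such a step \emph{contested} for $e$. Edge $e$ has no contested steps if $w_e=0$, and at most $w_ed+1$ otherwise. At a contested step, $(p,p')\in\cP_e$. Define three probability measures $\widetilde\Prob_0$, $\widetilde\Prob_1$ and $\Q$ by drawing every contested output from $p$, from $p'$, and from $q_e(p,p')$, respectively. They have the following properties.
\begin{enumerate}
\item[(a)] Under $\widetilde\Prob_0$, copy $0$ has law $\Prob_\infty$. Indeed, given the past of both copies, its outputs are independent and have their prescribed densities. Likewise, under $\widetilde\Prob_1$, copy $1$ has law $\Prob_\nu$.
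\item[(b)] The history of $z$ is the same in both copies throughout. Therefore the events $\{\tau<\nu\}$, $\{\nu\le\tau<\nu+d\}$ and $\{\tau\ge\nu+d\}$ do not depend on the copy.
\item[(c)] No step before $\nu$ is contested, so $\Q(\tau<\nu)=\Prob_\infty(\tau<\nu)\le\dF$.
\end{enumerate}

The rest is a change of measure, as in converses for adaptive hypothesis testing \cite{Hay09}. Let $\Lambda_i=\log(d\Q/d\widetilde\Prob_i)$. Then $\Lambda_0$ and $\Lambda_1$ are the sums of $\log(q/p)$ and $\log(q/p')$ over the contested outputs. We can realize $\Q$ by drawing in advance an i.i.d.\ sequence from $q_e(p,p')$ for each edge and pair, and taking its next unused term whenever that pair occurs. There are finitely many sequences, at most $d$ terms of each are used, and their log-likelihood ratios are integrable by \eqref{eq:q}. By the strong law of large numbers, the largest deviation of their first $d$ partial sums from the means is $o(d)$ in probability. This deviation does not depend on the protocol. Hence, by \eqref{eq:q} and \eqref{eq:budget},
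\[
\Lambda_0\le\frac{(1+\eta)d}{K^-}+o(d),\qquad
\Lambda_1\le\frac{(1+\eta)\kappa d}{K^-}+o(d)
\]
in $\Q$-probability. If $\kappa=0$, then \eqref{eq:q} and \eqref{eq:budget} force $q=p'$, so $\Lambda_1=0$. Since $(1+\eta)(1-2\eta)<1-\eta$, in either case
\begin{equation}
\label{eq:lln}
\Q\big(\Lambda_0\le(1-\eta)a,\ \Lambda_1\le(1-\eta)\kappa a\big)\to1 .
\end{equation}

Combining (a)--(c) with \eqref{eq:lln}, and then using \eqref{eq:pigeon} and \eqref{eq:QCD}, we obtain
\begin{align}
1&=\Q(\tau<\nu)+\Q(\nu\le\tau<\nu+d)+\Q(\tau\ge\nu+d)\nonumber\\
&\le\dF+e^{(1-\eta)a}\,\Prob_\infty(\nu\le\tau<\nu+d)+e^{(1-\eta)\kappa a}\,\Prob_\nu(\tau\ge\nu+d)+o(1)\nonumber\\
&\le\dF+\frac{T}{M}e^{-\eta a}+e^{(1-\eta)\kappa a}\dD+o(1).
\end{align}
Since $d=o(T)$, we have $T/M=O(d)=O(a)$, so the second term vanishes. The third term vanishes if $\kappa>0$ and equals $\dD$ if $\kappa=0$. Thus $1\le\dF+\dD+o(1)$, which contradicts \eqref{eq:regime}.
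\end{proof}

At time $n\in[\nu,\nu+d)$, the contested edges are those that leave the set $\{v:t_v\le n\}$. This is a cut that advances towards the fusion center. For comparison, the best fixed cut gives the constant
\begin{equation}
K_{\mathrm{cut}}(\kappa):=\max_S\ \inf_{0<s<1}\frac{s+(1-s)\kappa}{\sum_{e\in\partial S}\bar C_e(s)},
\end{equation}
while $K^-(\kappa)$ is the same expression with the maximum and the infimum interchanged. We can now state the main result.

\begin{corollary}[Max-Flow Min-Cut Formula for the Latency]
\label{cor:main}
Under \eqref{eq:regime},
\begin{equation}
d^*=\big(K(\kappa)+o(1)\big)\log(T/\dF)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] every link is concave, and $\kappa$ is arbitrary;
\item[(ii)] the links are arbitrary and $\kappa=0$, in which case $K(0)=1/I$;
\item[(iii)] every link has a finite output alphabet and positive transition probabilities, $f_{0,v}$ and $f_{1,v}$ are mutually absolutely continuous for all $v$, and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends on the network.
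\end{enumerate}
For every network and every $\kappa$, all limit points of $d^*/a$ lie in $[K^-(\kappa),K(\kappa)]$, and
\begin{equation}
\label{eq:two}
K(\kappa)/2\le K_{\mathrm{cut}}(\kappa)\le K^-(\kappa)\le K(\kappa).
\end{equation}
\end{corollary}

\begin{proof}
The statement on limit points is \eqref{eq:ach} together with Theorem~\ref{thm:lower}. It remains to compare the constants. In case (i), $\bar F=F$ on $(0,1)$. In case (ii), $K$, $K^-$ and $K_{\mathrm{cut}}$ all equal $1/I$. Case (iii) is Lemma~\ref{lem:small} in Appendix~\ref{app:small}.

In \eqref{eq:two}, only the first inequality for $\kappa>0$ needs proof. Put $s_0=\kappa/(1+\kappa)$. Every nonnegative concave function $g$ on $(0,1)$ satisfies
\[
g(s)\le g(s_0)\Big(\frac{s}{s_0}+\frac{1-s}{1-s_0}\Big)=g(s_0)\,\frac{s+(1-s)\kappa}{s_0}.
\]
Apply this to every pair in $\cP_e$. The right side is affine in $s$, so
\[
\bar C_e(s)\le C_e(s_0)\,\frac{s+(1-s)\kappa}{s_0}.
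\]
Summing over a cut that attains $F(s_0)$ gives $K_{\mathrm{cut}}(\kappa)\ge s_0/F(s_0)$. Taking $s=s_0$ in \eqref{eq:FK} gives $K(\kappa)\le2s_0/F(s_0)$.
\end{proof}

\section{Detection at Every Node and of an Unknown Change}
\label{sec:ext}

The flow protocol is designed for one fusion center and one known change. In this section $\kappa=0$, the links are arbitrary, and we remove each of these two restrictions separately.

Both protocols below work in frames of $B$ steps and erase all memory between frames. Each frame therefore gives a node a variable $Z_k$ with laws $P_0,P_1$ as in Section~\ref{sec:upper}. Apply Theorem~\ref{thm:window} with $G=C(s;P_0,P_1)$, with $s$ close to $0$ and $r$ close to $1$. The limit superior of the latency divided by $a$ is then at most a number arbitrarily close to $B/D(P_1\|P_0)$. We bound this divergence by the data processing inequality: for every event $A$,
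\begin{equation}
\label{eq:dpi}
D(P_1\|P_0)\ge P_1(A)\log\frac1{P_0(A)}-\log2 .
\end{equation}

For each edge, fix a pair $(p,p')$ that attains $D_e$; on a link, call the corresponding inputs \emph{off} and \emph{on}. A \emph{check} of $n$ outputs with threshold $\lambda$ passes if the sum of their values of $\log(p'/p)$ is at least $\lambda$. Under $p$, it passes with probability at most $e^{-\lambda}$, and we call such a pass \emph{false}. Under $p'$, it passes with probability tending to one if $n\to\infty$ and $\limsup\lambda/n<D_e$.

Write $\cut_z$ and $I_z$ to show the dependence on $z$. By Corollary~\ref{cor:main}, node $z$ cannot improve on the constant $1/I_z$ even if the whole network serves it alone.

\begin{theorem}[Simultaneous Optimality at All Nodes]
\label{thm:all}
Assume \eqref{eq:regime} with $\kappa=0$, and let $\eta>0$. There is one protocol under which every node $z$ with $I_z>0$ has a stopping time with false alarm probability at most $\dF$ and latency at most $(1+\eta+o(1))\,a/I_z$. Neither the protocol nor the stopping times use $T$.
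\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and ignore the edges with $D_e=0$. For the others, choose finite numbers $c_e\in(0,D_e)$ with $\cut_z(c)\ge(1-\epsilon)I_z$ for every $z$.

A frame consists of $m$ slots of $h$ steps. All nodes begin the frame \emph{active}. During a slot, an active node sends \emph{on} over all its outgoing links, and an inactive node sends \emph{off}. At the end of the slot, a node checks each incoming edge $e$, including its sensor edge, with threshold $hc_e$. If any check fails, it is inactive for the rest of the frame. The variable of node $z$ is the indicator of the event $A_z$ that it is still active when the frame ends. After the change, $P_1(A_z)\to1$ as $h\to\infty$ with $m$ fixed.

Suppose that there is no change. Let $k_v\in\{0,\dots,m\}$ be the number of slots at the end of which $v$ is active, and let $k_o=0$. Node $u$ sends \emph{off} from slot $k_u+2$ onwards, and all checks of $v$ pass through slot $k_v$. Hence an edge $(u,v)$ has false passes in $(k_v-k_u-1)^+$ slots determined by the vector $(k_v)$. By conditioning slot by slot, a given vector has probability at most
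\[
\exp\Big(-h\sum_{e=(u,v)}c_e(k_v-k_u-1)^+\Big).
\]
If $k_z=m$, each set $S_i=\{v:k_v<i\}$ with $1\le i\le m$ is a cut, and so
\[
\sum_{e=(u,v)}c_e(k_v-k_u)^+=\sum_{i=1}^m\sum_{e\in\partial S_i}c_e\ge m\cut_z(c).
\]
Therefore $P_0(A_z)\le(m+1)^N\exp\big(-h(m\cut_z(c)-\sum_ec_e)\big)$. By \eqref{eq:dpi}, with $B=mh$,
\[
\liminf_{h\to\infty}\frac{D(P_1\|P_0)}{B}\ge(1-\epsilon)I_z-\frac1m\sum_ec_e .
\]
Choose $\epsilon$ small, then $m$ large, and then $h$ large.
\end{proof}

Next, fix the fusion center, and let the post-change densities be $(f_{\theta,v})_{v\in V}$ for an unknown $\theta$ in a finite set $\Theta$. For instance, $\theta$ may be the set of affected sensors. We assume that each $\theta$ satisfies the conditions of Section~\ref{sec:form}, and write $D_e(\theta)$ and $I(\theta)$ for the corresponding quantities.

\begin{theorem}[Unknown Post-Change Densities]
\label{thm:unknown}
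Assume \eqref{eq:regime} with $\kappa=0$, and let $\eta>0$. Suppose that $\Theta$ is finite and that the links with $D_e>0$ form a strongly connected graph on $V$. There are a protocol and a stopping time, using neither $\theta$ nor $T$, with false alarm probability at most $\dF$ and latency at most $(1+\eta+o(1))\,a/I(\theta)$ under every $\theta\in\Theta$.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$. Choose a large integer $g$ and integers $c_e(\theta)\ge0$, independent of $\theta$ on links, such that $c_e(\theta)<gD_e(\theta)$ whenever $c_e(\theta)>0$, and
\[
\cut(c(\theta))\ge(1-\epsilon)gI(\theta).
\]
For each $\theta$, fix $\cut(c(\theta))$ simple paths from $o$ to $z$, with repetitions allowed, that use each edge $e$ at most $c_e(\theta)$ times.

A frame starts with a preamble of $n_0$ steps. Each node estimates its own density from the finitely many candidates, and the estimates are relayed to all nodes by repetition coding. Node $v$ then forms an estimate $\hat\theta_v\in\Theta$. By strong connectivity, we can fix $n_0$ so that, after the change, all the $\hat\theta_v$ are correct with probability at least $1-\epsilon$. The estimates may disagree, so the rest of the frame is designed to control false alarms whatever their values.

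The preamble is followed by $m+N-1$ slots of $gh$ steps. On an edge $e$ into $v$, each slot is divided into $c_e(\hat\theta_v)$ cells of length $\lfloor gh/c_e(\hat\theta_v)\rfloor$; the edge is unused if $c_e(\hat\theta_v)=0$. Node $v$ checks each cell with threshold $h$, using $\hat\theta_v$ on its sensor edge, and gains one \emph{token} for each pass. A node sends \emph{on} in a cell only by giving up a token, and otherwise sends \emph{off}. It spends tokens according to the paths for its own estimate. If the $j$th link of such a path leaves $v$, then $v$ spends a token on that link, if it has one, in each of the slots $j+1,\dots,j+m$. Different paths use different cells. Let $Z$ be the number of tokens that $z$ holds at the end of the frame.

Suppose that $\theta$ is in force, all estimates are correct, and all checks of used sensor cells and of \emph{on} cells pass. By induction over the slots, every path brings $m$ tokens to $z$. Thus the event $A=\{Z\ge m\cut(c(\theta))\}$ has post-change probability at least $1-\epsilon-o(1)$ as $h\to\infty$.

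Without a change, the total number of tokens in the network increases only through false passes. Given the preamble, there are at most $J$ cells, where $J$ does not depend on $h$. Each yields a false pass with conditional probability at most $e^{-h}$. Hence $P_0(Z\ge k)\le2^Je^{-kh}$. Let $P_\theta$ be the post-change law of $Z$. By \eqref{eq:dpi}, with $B=n_0+(m+N-1)gh$,
\[
\liminf_{h\to\infty}\frac{D(P_\theta\|P_0)}{B}\ge(1-\epsilon)^2\frac{m}{m+N-1}\,I(\theta).
\]
Choose $\epsilon$ small, then $m$ large, and then $h$ large. The fusion center runs one window test for each $\theta$ at false alarm level $\dF/|\Theta|$, and stops as soon as one of them does.
\end{proof}

\section{Examples}
\label{sec:ex}

\emph{A chain of relays.} Consider the change from $\mathcal N(0,1)$ to $\mathcal N(1,1)$ used in \cite{HV24}, whose Chernoff divergence is $s(1-s)/2$. Let the sensor reach the fusion center through any fixed number of binary symmetric channels in series, each with crossover probability $0.1$. Each link has $C_e(1/2)=-\log0.6>1/4$, so concavity gives $C_e(s)\ge s(1-s)/2$. Hence $F(s)=s(1-s)/2$, and Corollary~\ref{cor:main} yields
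\[
d^*=(2+o(1))\Big(\sqrt{\log(T/\dF)}+\sqrt{\log(1/\dD)}\Big)^2 .
\]
To first order, the noisy hops cost nothing.

\emph{A network slower than all of its cuts.} Let $0<\kappa<1$. A single sensor sees a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$, where $\mu^2/2=(1+\sqrt\kappa)^2$. It reports to the fusion center over a binary erasure channel with erasure probability $e^{-\kappa}$. Then
\[
F(s)=\min\big\{(1+\sqrt\kappa)^2s(1-s),\ \kappa\big\}.
\]
Each of the two cuts alone gives the constant $1$, so $K_{\mathrm{cut}}(\kappa)=1$. The link is concave, so the true constant is
\[
K(\kappa)=\inf_{0<s<1}\frac{\kappa+(1-\kappa)s}{F(s)}\ge1+\frac{1-\kappa}{(1+\sqrt\kappa)^2}=\frac{2}{1+\sqrt\kappa}.
\]
As $\kappa\downarrow0$, this family of networks shows that the factor of two between $K_{\mathrm{cut}}$ and $K$ in \eqref{eq:two} cannot be reduced. The moving cut has a simple meaning here: the sensor first collects slightly too little evidence to justify an alarm, and then the link suffers a long burst of erasures.

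\section{Conclusion}
\label{sec:conc}

We determined the first-order minimum latency of change detection over a fixed network of independent sensors and independent memoryless links, for concave links at every $\kappa$ and for arbitrary links at $\kappa=0$. It is governed by a maximum flow of Chernoff divergence, and it can be approached without knowing the horizon. For links that are not concave and $\kappa>0$, outside case (iii) of Corollary~\ref{cor:main}, the constant is determined only within a factor of two. Closing this gap remains open, as does the question of what replaces Theorems~\ref{thm:all} and~\ref{thm:unknown} when $\kappa>0$.

\begin{thebibliography}{99}

\bibitem{HV24} Y.-H. Huang and V. V. Veeravalli, ``High probability latency quickest change detection over a finite horizon,'' in \emph{Proc. IEEE ISIT}, 2024, pp. 1047--1052. arXiv:2408.05817.

\bibitem{HV25} Y.-H. Huang and V. V. Veeravalli, ``Finite-horizon quickest change detection balancing latency with false alarm probability,'' arXiv:2511.12803, 2025.

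\bibitem{CTW08} V. Chandar, A. Tchamkerten, and G. Wornell, ``Optimal sequential frame synchronization,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.

\bibitem{Hoe65} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, no. 2, 1965.

\bibitem{Lai98} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 7, 1998.

\bibitem{GFN12} B. K. Gu\'epi\'e, L. Fillatre, and I. Nikiforov, ``Sequential detection of transient changes,'' \emph{Sequential Analysis}, vol. 31, no. 4, 2012.

\bibitem{SR26} A. Saha and A. Ramdas, ``Non-partitioned e-detectors for nonparametric sequential change detection,'' arXiv:2607.28322, 2026.

\bibitem{TH26} A. Tajer and J. Heydari, ``Probability-maximizing change detection: Finite-window optimality,'' arXiv:2609.02570, 2026.

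\bibitem{Vee01} V. V. Veeravalli, ``Decentralized quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 4, 2001.

\bibitem{Mei05} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 7, 2005.

\bibitem{ZS08} L. Zacharias and R. Sundaresan, ``Decentralized sequential change detection using physical layer fusion,'' \emph{IEEE Trans. Wireless Commun.}, vol. 7, no. 12, 2008.

\bibitem{HPS19} W. Huleihel, Y. Polyanskiy, and O. Shayevitz, ``Relaying one bit across a tandem of binary-symmetric channels,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{LS21} Y. H. Ling and J. Scarlett, ``Optimal rates of teaching and learning under uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 11, 2021.

\bibitem{LS24a} Y. H. Ling and J. Scarlett, ``Maxflow-based bounds for low-rate information propagation over noisy networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.

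\bibitem{LS24b} Y. H. Ling and J. Scarlett, ``Optimal 1-bit error exponent for 2-hop relaying with binary-input channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.

\bibitem{vEH14} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, 2014.

\bibitem{FF62} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem{Hay09} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.

\bibitem{Sion58} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, no. 1, 1958.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:pulse}}
\label{app:pulse}

The following lemma is a version of the relay of Ling and Scarlett \cite{LS21}.

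\begin{lemma}
\label{lem:pulse}
Let $Y$ have density $p_0$ or $p_1$, where $C(s;p_0,p_1)\ge g$ for a real number $g$. Let a channel $W$ have inputs $x,x'$ with $C(s;W(\cdot|x),W(\cdot|x'))\ge c$, where $0<c<\infty$. Let $n\ge0$ be an integer with $nc\ge g$. Then there is a function $H=H(Y)\in\{0,\dots,n\}$ with the following property. If $x'$ is sent $H$ times and then $x$ is sent $n-H$ times, the two densities $r_0,r_1$ of the output satisfy
\[
C(s;r_0,r_1)\ge g-c-2\log(n+1).
\]
\end{lemma}

\begin{proof}
Let $P_0,P_1$ be the two laws of $Y$, and put
\[
A=sg+s(1-s)\log\frac{p_1(Y)}{p_0(Y)} .
\]
By \eqref{eq:chernoff}, for every real $u$,
\[
P_0(A\ge u)^s\le e^{-u},\qquad P_1(A\le u)^{1-s}\le e^{u-g}.
\]
Let $H$ be $\lfloor A/c\rfloor$, clipped to $\{0,\dots,n\}$. Then, for all $k,k'\in\{0,\dots,n\}$,
\[
P_0(H=k)^s\le e^{-kc},\qquad P_1(H=k')^{1-s}\le e^{(k'+1)c-g}.
\]
The cases $k=0$ and $k'=n$ are trivial, since the right sides are then at least one.

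Let $w_k$ be the output density given $H=k$. If $k'>k$, there are $k'-k$ positions in which the first pulse has input $x$ and the second has input $x'$, and the pulses agree elsewhere. If $k'\le k$, H\"older's inequality gives $\int w_k^sw_{k'}^{1-s}\le1$. In both cases,
\[
\int w_k^sw_{k'}^{1-s}\le e^{-(k'-k)c}.
\]
The functions $u\mapsto u^s$ and $u\mapsto u^{1-s}$ are subadditive, so
\[
\int r_0^sr_1^{1-s}\le\sum_{k,k'}P_0(H=k)^sP_1(H=k')^{1-s}\int w_k^sw_{k'}^{1-s}\le(n+1)^2e^{c-g}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}

\begin{lemma}
\label{lem:dual}
For all $\kappa\ge0$ and $\eta>0$, there exist $\pi\in[0,1]^{V\cup\{o\}}$ with $\pi_o=0$ and $\pi_z=1$ and, on the edges $e=(u,v)$ with $w_e=(\pi_v-\pi_u)^+>0$, numbers $\alpha_e,\beta_e\ge0$ and densities $q_e(p,p')$ that satisfy \eqref{eq:q} and \eqref{eq:budget}.
\end{lemma}

\begin{proof}
If $\kappa=0$, let $\pi$ be the indicator of the complement of a cut that attains $I$. Take $q_e(p,p')=p'$, $\alpha_e=D_e$ and $\beta_e=0$. Then $\sum_{w_e>0} w_e\alpha_e=I=1/K^-(0)$.

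Now let $\kappa>0$. We will use the following fact twice. Let $\cK\subseteq[0,\infty)^2$ be nonempty, convex, and closed under increasing either coordinate. Suppose that
\begin{equation}
\label{eq:sep}
\inf_{(\alpha',\beta')\in\cK}\{s\alpha'+(1-s)\beta'\}\le s\alpha+(1-s)\beta\qquad\forall\,s\in(0,1).
\end{equation}
Then $(\alpha+\epsilon,\beta+\epsilon)\in\cK$ for every $\epsilon>0$. Otherwise $(\alpha,\beta)$ lies outside the closure of $\cK$, and a strictly separating line gives an $s\in[0,1]$ that violates the inequality in \eqref{eq:sep}. If $s$ is $0$ or $1$, then nearby values violate it too, because $\cK\subseteq[0,\infty)^2$.

First, we choose $\pi$. Write $K^-=K^-(\kappa)$ and $\ell(s)=(s+(1-s)\kappa)/K^-$, so that $\bar F\le\ell$ on $(0,1)$. Let $\Pi$ be the compact convex set of all $\pi\in[0,1]^{V\cup\{o\}}$ with $\pi_o=0$, $\pi_z=1$, and $\pi_v\le\pi_u$ for every edge $(u,v)$ with $C_e=\infty$. On $\Pi\times[0,1]$, define
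\[
\Psi(\pi,s)=\sum_{e=(u,v):\,C_e<\infty}(\pi_v-\pi_u)^+\,\bar C_e(s)-\ell(s).
\]
For $s\in(0,1)$, the indicator of the complement of a cut that attains $\bar F(s)$ belongs to $\Pi$ and makes $\Psi\le0$. By continuity, $\min_\pi\Psi(\pi,s)\le0$ for all $s\in[0,1]$.

The function $\Psi$ is continuous, convex in $\pi$ and concave in $s$. For such a function on a product of compact convex sets, the minimum and the maximum can be interchanged \cite{Sion58}. Hence a single $\pi\in\Pi$ satisfies
\begin{equation}
\label{eq:saddle}
\sum_{e:\,w_e>0}w_e\bar C_e(s)\le\ell(s)\qquad\forall\,s\in[0,1].
\end{equation}

Next, we split the two budgets among the edges. Let $\cK=\sum_{w_e>0}w_e\cR_e$ be the Minkowski sum. It has at least one term, since the sensor edge $(o,z)$ has $w_e=1$. For this set, the left side of \eqref{eq:sep} equals the left side of \eqref{eq:saddle}. Thus, for every $\epsilon>0$, there are points $(\alpha_e',\beta_e')\in\cR_e$ with
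\[
\sum_{e:\,w_e>0}w_e(\alpha'_e,\beta'_e)=\Big(\frac1{K^-}+\epsilon,\ \frac{\kappa}{K^-}+\epsilon\Big).
\]

Finally, we choose the densities. Fix an edge with $w_e>0$ and a pair $(p,p')\in\cP_e$. Let $\cK$ be the set of all finite $(\alpha',\beta')$ for which some density $q$ has $D(q\|p)\le\alpha'$ and $D(q\|p')\le\beta'$. This set is convex because $D$ is convex. The density $q_s\propto p^s(p')^{1-s}$ satisfies
\[
sD(q_s\|p)+(1-s)D(q_s\|p')=C(s;p,p')\le s\alpha'_e+(1-s)\beta'_e .
\]
So \eqref{eq:sep} holds, and some $q$ satisfies \eqref{eq:q} with $\alpha_e=\alpha'_e+\epsilon$ and $\beta_e=\beta'_e+\epsilon$. Since $w_e\le1$ and $\kappa>0$, \eqref{eq:budget} holds when $\epsilon$ is small enough.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}
\label{app:small}

\begin{lemma}
\label{lem:small}
Suppose that every link has a finite output alphabet and positive transition probabilities, and that $f_{0,v}$ and $f_{1,v}$ are mutually absolutely continuous for all $v$. Then $K^-(\kappa)=K(\kappa)$ for all sufficiently small $\kappa$.
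\end{lemma}

\begin{proof}
Under these assumptions, each function $C(\cdot\,;p,p')$ tends to $0$ as $s\downarrow0$, and it is strictly concave unless $p=p'$. Hence $C_e(s)<sD_e$ whenever $D_e>0$. It follows that $F(s)<sI$ for all $s\in(0,1)$.

Consider a link with $D_e>0$. Its finitely many functions $C(\cdot\,;p,p')$ are analytic at $0$. Therefore one of them, say $C^*$, equals $C_e$ on some interval $(0,s_1]$, and its slope at $0$ is $D_e$. For $s\ge s_1$ we have $C_e(s)\le\gamma s$, where $\gamma=C_e(s_1)/s_1<D_e$. The tangent to $C^*$ at any point close enough to $0$ has a nonnegative intercept and a slope greater than $\gamma$. It therefore lies above $C_e$ on all of $(0,1)$, which shows that $\bar C_e=C_e$ near $0$. On every other edge, $\bar C_e=C_e$ on $(0,1)$. Thus $\bar F=F$ on some interval $(0,s_2]$.

The function $\bar F$ is concave and nonnegative. So, for $s\ge s_2$,
\[
\frac{s+(1-s)\kappa}{\bar F(s)}\ge\frac{s}{\bar F(s)}\ge\frac{s_2}{F(s_2)}>\frac1I .
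\]
On the other hand, the infimum of the left side over $(0,s_2]$ tends to $1/I$ as $\kappa\downarrow0$. For small $\kappa$, the infimum that defines $K^-(\kappa)$ may therefore be restricted to $(0,s_2]$, where $\bar F=F$. This gives $K^-(\kappa)\ge K(\kappa)$, and the reverse inequality always holds.
\end{proof}

\end{document}
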